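# The price of full efficiency in robust regression with normal errors

Claude

*Autonomous unpublished manuscript*

**Abstract:** A high breakdown estimator can be made to coincide with least squares on clean data with probability tending to one. This paper determines what such agreement costs in sensitivity to outliers. The model has fixed dimension, normal errors of scale $\sigma$, and sub-Gaussian random covariates in general position. Suppose that replacing $m=O(n^{1/2})$ observations may move the estimate of a coefficient by at most $2\sigma(an^{-1/2}+cm/n)$. Let $\eta(c)$ be the excess variance of Hampel's optimal estimator with influence bound $c$. We show that, locally uniformly in the parameter, the stochastically smallest asymptotic distance from least squares is $\sigma n^{-1/2}\{\eta(c)^{1/2}|N|-a\}_+$, with $N$ standard normal. A high breakdown estimator attains it. We then let the probability $\delta_n$ of differing from least squares tend to zero, with $\log(1/\delta_n)\le n^\kappa$ for some $\kappa<1/2$. The sensitivity must now exceed $2\sigma(n^{-1/2}+m/n)$ by a diverging factor. Its sharp asymptotic value is $\{2\log\log(1/\delta_n)\}^{1/2}$ for location and $\log\log(1/\delta_n)$ for standard normal covariates.

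*Key words and phrases:* Bounded influence, Breakdown point, Full efficiency, Lower bound, Mean shift model, Robust regression, Sensitivity.

## 1 Introduction

A robust regression method should lose little on clean data and change little when outliers are present. If the second requirement is measured by the breakdown point, the two do not conflict. Gervini and Yohai (2002), Bondell and Stefanski (2013) and Kong, Bondell and Wu (2018) all combine full asymptotic efficiency with high breakdown. The last of these works with the mean shift model $y_i=X_i^{\rm T}\beta+\gamma_i+\epsilon_i$ and penalizes the $\gamma_i$ adaptively. On clean data all estimated shifts vanish with probability tending to one, so the estimator equals least squares, or the LASSO if $\beta$ is penalized.

High breakdown says only that outliers have a bounded effect. In this article we ask how far that guarantee can be strengthened while the agreement with least squares is kept. We obtain three results.

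First, we find the exact asymptotic trade-off when $m$ outliers are allowed an effect linear in $m$, plus a fixed number of standard errors. The lower bound covers all estimators, and one high breakdown estimator attains it. Without the additive allowance we recover Hampel's bound $\eta(c)$ on the excess variance. With any allowance $a>0$, the smallest excess variance of an equivariant estimator is $\exp[-\{1+o(1)\}a^2/\{2\eta(c)\}]$ as $c\to\infty$. Hampel's bound can thus be improved by exactly one exponential.

Second, we find the factor by which a fully efficient estimator must miss the rate $n^{-1/2}+m/n$, including its constant. For location, agreement with least squares with probability $1-1/n$ costs the factor $(2\log\log n)^{1/2}$.

Third, we consider the estimator of Kong, Bondell and Wu (2018) without variable selection. If its initial fit is consistent under $O(n^{1/2})$ outliers, then for location it pays at least $(\log n)^{1/2}$, under every nonrandom tuning that makes it fully efficient in their sense.

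In the literature, the trade-off between variance and bounded influence is due to Hampel (1974), and to Krasker (1980) for regression. Neighbourhoods of radius of order $n^{-1/2}$ are treated by Rieder (1994). Rieder, Kohl and Ruckdeschel (2008) study asymptotically linear estimators when the radius is unknown. A classical contiguity argument shows that a fully efficient estimator has unbounded standardized risk on such neighbourhoods. What is new here, to our knowledge, is the exact trade-off among all estimators and the sharp rate of this divergence. Our measure of sensitivity is of the kind studied by Ke and Avella Medina (2026) and by Iverson et al. (2026). The latter bound it from below, up to constant factors, for rate optimal estimators of a normal mean.

Several ingredients are borrowed. Our estimator is a limited translation rule, as in Efron and Morris (1971), Bickel (1984) and Armstrong, Kline and Sun (2025). Such rules are approximately optimal for the risk criteria of those papers, and turn out to be exactly optimal for ours. Checking an efficient fit against a robust one appears in He and Wang (1996). The initial estimator is a version of that of Maronna and Yohai (1993). The change of measure in Theorem 3 is in the style of Brown and Low (1996).

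Section 2 defines the sensitivity and the estimator, and Section 3 states the main results. Section 4 extends them to the whole coefficient vector and, for the lower bound, to the high dimensional LASSO. All proofs are in the supplementary material at the end.

## 2 Methodology

The clean sample $Z$ has independent and identically distributed rows $(X_i,y_i)$, $1\le i\le n$, with
$$y_i=X_i^{\rm T}\beta+\sigma e_i,\qquad X_i\in\mathbb R^p .$$
Except in Corollary 3, $p$ is fixed and the following conditions hold.

**(A)** The error $e$ is standard normal and independent of $X$.

**(B)** $E\exp(b\|X\|^2)<\infty$ for some $b>0$, and ${\rm pr}(X^{\rm T}u=0)=0$ for all $u\ne0$.

Condition (A) makes least squares efficient. The second part of (B) is the general position condition. An intercept is allowed, and $X\equiv1$ gives the location model.

We estimate $\theta=v^{\rm T}\beta$ for a fixed $v\neq0$, for example one coefficient. Let $\hat\theta_{\rm LS}$ be the least squares estimator. With $\Sigma=E(XX^{\rm T})$, its influence function in units of $\sigma$ is
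$$\psi_0=v^{\rm T}\Sigma^{-1}Xe .$$
Let $\mathcal N_m$ be the set of samples obtained by replacing at most $m$ rows of $Z$ arbitrarily. The *sensitivity* of an estimator $T$ is
$$\Delta_m=\sup_{Z'\in\mathcal N_m}|T(Z')-T(Z)|/\sigma .$$
The breakdown point is the smallest $m/n$ with $\Delta_m=\infty$. Outer probability is understood wherever measurability is in doubt.

We call $T$ *$(a,c)$-stable at $\beta$* if, for all $t,\zeta>0$, with probability tending to one,
$$n^{1/2}\Delta_m\le 2a+2c\,mn^{-1/2}+\zeta\quad\text{for all }m\le tn^{1/2}. \tag{2.1}$$
The factor 2 appears because a replacement is a deletion followed by an insertion.

### 2.1 Bounded influence functions

Write $[u]_c=\max\{-c,\min(u,c)\}$. Hampel's problem for $\theta$ is
$$\eta(c)=\min\{E(\psi-\psi_0)^2:\ |\psi|\le c,\ E(\psi Xe)=v\}. \tag{2.2}$$
Every feasible $\psi$ has $E\psi^2=E\psi_0^2+E(\psi-\psi_0)^2$, so $\eta(c)$ is an excess variance. It is positive because $\psi_0$ is unbounded. Feasibility requires $c\ge c_*=\sup_{A\ne0}v^{\rm T}A/E|A^{\rm T}Xe|$, and we always take $c>c_*$.

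The solution is $\psi_c=[A_c^{\rm T}Xe]_c$, where $A_c$ solves $M(A)=v$ and
$$M(A)=E(Xe[A^{\rm T}Xe]_c)=E\{Xk_c(A^{\rm T}X)\},\qquad k_c(s)=s\{2\Phi(c/|s|)-1\};$$
see Lemma 1. Here $\Phi$ is the standard normal distribution function, and we put $\bar\Phi=1-\Phi$.

### 2.2 Robust initial estimator

Let med denote the $\lceil n/2\rceil$th smallest value, and define
$$\omega(b)=\sup_{\|u\|=1}\Big|\mathop{\rm med}_i\frac{y_i-X_i^{\rm T}b}{X_i^{\rm T}u}\Big|,$$
where a ratio with zero denominator is read as $+\infty$. Let $\tilde\beta$ be the lexicographically first limit point of minimizing sequences of $\omega$. If $\omega\equiv\infty$, use a least squares fit instead. Put
$$\tilde\sigma=\mathop{\rm med}_i|y_i-X_i^{\rm T}\tilde\beta|/\Phi^{-1}(3/4).$$
Finally, let $\tilde A$ minimize $\|\tilde M(A)-v\|$ over $\|A\|\le\log n$, where
$$\tilde M(A)=n^{-1}\sum_iX_ik_c(A^{\rm T}X_i)1\{\|X_i\|\le\log n\}.$$

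### 2.3 The estimator

Fix $\alpha\in(1/4,1/2)$ and put $\rho_n=n^{-\alpha}$. We take one bounded influence step from $\tilde\beta$, and then move towards least squares by a limited amount:
$$S=v^{\rm T}\tilde\beta+\Big[n^{-1}\sum_i\big[\tilde A^{\rm T}X_i(y_i-X_i^{\rm T}\tilde\beta)\big]_{c\tilde\sigma}\Big]_{\rho_n\tilde\sigma},$$
$$T_{a,c}=S+[\hat\theta_{\rm LS}-S]_{a\tilde\sigma n^{-1/2}} .$$
Given $a$ and $c$, the estimator uses neither $\sigma$ nor the law of $X$. It is regression equivariant and equivariant under positive rescaling of $y$. We do not claim affine equivariance or fast computation.

## 3 Theoretical results

Throughout, $N$ and $N_0$ are independent centred normal variables with variances $1$ and $v^{\rm T}\Sigma^{-1}v$. Define
$$R_{a,c}={\rm sign}(N)\{\eta(c)^{1/2}|N|-a\}_+ .$$

### 3.1 A lower bound for all estimators

**Theorem 1** *Assume (A) and (B), and fix $a\ge0$ and $c>c_*$. If $T$ is $(a,c)$-stable at $\beta$, then for every $z\ge0$,*
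$$\lim_{H\to\infty}\liminf_{n\to\infty}\sup_{\|b-\beta\|\le Hn^{-1/2}}{\rm pr}_b\big(n^{1/2}|T-\hat\theta_{\rm LS}|>\sigma z\big)\ \ge\ 2\bar\Phi\Big(\frac{a+z}{\eta(c)^{1/2}}\Big).$$

The right side equals ${\rm pr}(|R_{a,c}|>z)$. The case $z=0$ bounds the probability of differing from least squares. For a regression equivariant estimator the probability does not depend on $b$, and a bound on efficiency follows.

**Corollary 1** *If $T$ in Theorem 1 is also regression equivariant, then for every $t>0$,*
$$\liminf_n{\rm pr}(n^{1/2}|T-\theta|>\sigma t)\ge{\rm pr}(|N_0+R_{a,c}|>t).$$
*In particular, $\liminf_n nE(T-\theta)^2/\sigma^2\ge v^{\rm T}\Sigma^{-1}v+V(a,c)$, where $V(a,c)=ER_{a,c}^2$.*

**Remark:** The proof only reverses the signs of some errors, which amounts to mean shifts $\gamma_i=-2\sigma e_i$. The bound therefore holds even if the covariates are never contaminated, and even if $\sigma$ and the law of $X$ are known.

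### 3.2 Attainment with high breakdown

**Theorem 2** *Assume (A) and (B), and fix $a\ge0$ and $c>c_*$. Then $T_{a,c}$ has the following properties at every $(\beta,\sigma)$.*

*(i) It is $(a,c)$-stable.*

*(ii) The pair $n^{1/2}(\hat\theta_{\rm LS}-\theta,\ T_{a,c}-\hat\theta_{\rm LS})/\sigma$ converges in law to $(N_0,R_{a,c})$, and ${\rm pr}(T_{a,c}\ne\hat\theta_{\rm LS})\to2\bar\Phi\{a/\eta(c)^{1/2}\}$.*

*(iii) For each $\varepsilon_0<1/2$, $\max_{m\le\varepsilon_0n}\Delta_m/(n^{-1/2}+m/n)=O_p(1)$.*

One estimator thus attains Theorem 1 for all $z$ and the tail bound of Corollary 1 for all $t$. By (iii), its asymptotic breakdown point is at least $1/2$.

**Remark:** We have $V(0,c)=\eta(c)$, which is Hampel's bound. For fixed $a>0$ and $c\to\infty$, the normal tail gives
$$\log\{1/V(a,c)\}\sim a^2/\{2\eta(c)\}.$$
In the location model $\log\{1/\eta(c)\}\sim c^2/2$ by Lemma 2, so the optimal loss is $\exp[-\exp\{(1+o(1))c^2/2\}]$.

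The gain is already large at usual tunings. Huber's location estimator with 95% efficiency has $c\approx1.64$ and $\eta(c)\approx0.0526$. Allow one extra standard error in (2.1), so that $a=1/2$. Then $T_{a,c}$ equals the sample mean with limiting probability about 0.97, and its asymptotic efficiency is about 99.96%.

### 3.3 The price of full efficiency

By Theorem 1, no fixed pair $(a,c)$ permits full efficiency. We say that $T$ *has price at most $\Gamma_n$* if, for each $\varepsilon_0\in(0,1/2)$, with probability tending to one,
$$\Delta_m\le2\Gamma_n(n^{-1/2}+m/n)\quad\text{for all }m\le\varepsilon_0n. \tag{3.1}$$
Let $q(u)$ be the upper $u$-quantile of $\psi_0$. We write the probability of differing from least squares as $\delta_n=e^{-L_n}$ and assume the following.

**(C)** $L_n\to\infty$, and $L_n\le n^\kappa$ for some $\kappa\in(0,1/2)$.

Condition (C) covers arbitrarily slow convergence of $\delta_n$, all polynomial rates, and a range of stretched exponential rates.

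**Theorem 3** *Assume (A), (B) and (C).*

*(i) Let $T$ be any estimator with ${\rm pr}(n^{1/2}|T-\hat\theta_{\rm LS}|>\sigma)\le e^{-L_n}$ at the true parameter. If $\Gamma_n\le(1-\zeta)q(1/L_n)$ for a fixed $\zeta>0$, then (3.1) fails with probability tending to one.*

*(ii) Take $\alpha\in(1/4,(1-\kappa)/2)$ and $a=c=q(1/L_n)+1$. Then ${\rm pr}(T_{a,c}\ne\hat\theta_{\rm LS})\le e^{-L_n}$ for all large $n$, and $T_{a,c}$ has price at most $q(1/L_n)+2$.*

The tuning in (ii) depends on the law of $X$ through $q$. The optimal price is $\{1+o(1)\}q(1/L_n)$, and
$$q(1/L_n)\sim\begin{cases}\{2\log\log(1/\delta_n)\}^{1/2},&X\equiv1,\\ (v^{\rm T}\Sigma^{-1}v)^{1/2}\log\log(1/\delta_n),&X\sim N(0,\Sigma).\end{cases}$$

**Remark:** By Markov's inequality, (i) also applies whenever $nE(T-\hat\theta_{\rm LS})^2\le\sigma^2e^{-L_n}$. In both parts $T(Z)-\theta=O_p(n^{-1/2})$, while $q(1/L_n)\to\infty$. Hence the optimal price is asymptotically the same if $\Delta_m$ is replaced by the worst error $\sup_{\mathcal N_m}|T(Z')-\theta|/\sigma$.

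### 3.4 The adaptive mean shift estimator

Without variable selection, the estimator of Kong, Bondell and Wu (2018) minimizes
$$\sum_i(y_i-X_i^{\rm T}\beta-\gamma_i)^2+\mu_n\sum_i|\gamma_i|/|\tilde\gamma_i|,$$
where the $\tilde\gamma_i$ are the residuals of an initial fit.

**Proposition 1** *Assume (A) and (B). Suppose that, for every $t$, the initial fit is consistent uniformly over $\mathcal N_{\lfloor tn^{1/2}\rfloor}$. Let $\mu_n$ be any nonrandom sequence with ${\rm pr}(\hat\gamma=0)\to1$ on clean data. If $\Gamma_n\le(1-\zeta)q(n^{-1/2})$ for a fixed $\zeta>0$, then (3.1) fails for $v^{\rm T}\hat\beta$ with probability tending to one.*

The table compares prices, to first order, when $\delta_n$ is a negative power of $n$.

| Model | Optimal price | Adaptive mean shift estimator |
|---|---|---|
| Location | $(2\log\log n)^{1/2}$ | at least $(\log n)^{1/2}$ |
| $X\sim N(0,I_p)$, one coefficient | $\log\log n$ | at least $(\log n)/2$ |

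This does not conflict with the outlier detection theorem of that paper, which concerns much larger shifts than those used in our proof.

## 4 Extension to vectors and to the high dimensional case

For estimators of the whole vector $\beta$, define $\Delta_m$ with the Euclidean norm.

**Corollary 2** *Assume (A) and (C), with $X\sim N(0,\Sigma)$, $\Sigma$ nonsingular and $p$ fixed. Put $\Gamma_n^*=\lambda_{\min}(\Sigma)^{-1/2}\log L_n$. Consider estimators that equal least squares with probability at least $1-e^{-L_n}$ for large $n$. For each $\zeta>0$, none has price at most $(1-\zeta)\Gamma_n^*$, and one has price at most $(1+\zeta)\Gamma_n^*$.*

Kong, Bondell and Wu (2018) also define full efficiency relative to the LASSO. The lower bound carries over, whatever the number of inactive predictors.

**Corollary 3** *Assume (A) and (C), and let $p=p_n$ be arbitrary. Suppose that $\beta$ has a fixed support $\mathcal S$, that $X_{\mathcal S}$ has a fixed law satisfying (B), and that $v$ is supported on $\mathcal S$. Compute $q$ from $X_{\mathcal S}$. Suppose that, with probability at least $1-e^{-L_n}$, $T=v^{\rm T}b$ for a LASSO solution $b$ with nonrandom penalty $\lambda_n$ and ${\rm sign}(b)={\rm sign}(\beta)$. Then the conclusion of Theorem 3(i) holds.*

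We do not prove a matching upper bound in this setting.

## Supplementary material: proofs

By translating and rescaling the responses and the estimator, we take $\beta=0$ and $\sigma=1$. Write $\mathbb P_n$ for the empirical mean over the clean pairs $(X_i,e_i)$, and put $\hat\Sigma=\mathbb P_nXX^{\rm T}$. Put $g=\psi_0-\psi_c$, so that
$$Eg=0,\qquad E(gXe)=0,\qquad Eg^2=\eta(c).$$
Constants $C$ may depend on $v$, the law of $X$, $\alpha$, $\varepsilon_0$ and a fixed $c_0>c_*$. They do not depend on $n$, $a$ or $c\ge c_0$.

### S1 Auxiliary lemmas

**Lemma 1** *For $c\ge c_0$, the equation $M(A)=v$ has a unique solution $A_c$, and $\psi_c$ solves (2.2). Moreover $\|A_c\|\le C$, the map $M$ is $C$-Lipschitz, and*
$$\|M(A)-v\|\ge C^{-1}\min(1,\|A-A_c\|).$$

*Proof.* Let $H_c$ be Huber's loss, with $H_c(0)=0$ and $H_c'(u)=[u]_c$. Then $M-v$ is the gradient of the convex function $\Lambda_c(A)=EH_c(A^{\rm T}Xe)-v^{\rm T}A$. We have $\Lambda_c(0)=0$ and
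$$\Lambda_c(A)\ge\Lambda_{c_0}(A)\ge(c_0-c_*)E|A^{\rm T}Xe|-c_0^2/2 .$$
So minimizers exist and are bounded uniformly in $c$.

The Hessian is $E(XX^{\rm T}e^21\{|A^{\rm T}Xe|\le c\})\preceq\Sigma$. On $\|A\|\le R$ it dominates the positive definite matrix $E(XX^{\rm T}e^21\{R\|X\||e|\le c_0\})$. This gives uniqueness, the Lipschitz bound, and the displayed inequality for $\|A-A_c\|\le1$. Convexity along rays from $A_c$ gives the inequality for all other $A$.

Finally, the difference $E(\psi-A_c^{\rm T}Xe)^2-E(\psi-\psi_0)^2$ is the same for all feasible $\psi$. The function $\psi_c$ is feasible and minimizes the first integrand pointwise. ∎

**Lemma 2** *Let $F(u)={\rm pr}(\psi_0>u)$.*

*(i) As $u\to\infty$, $E(|\psi_0|-u)_+^2=o\{u^2F(u)\}$.*

*(ii) As $u\to0$, $q(u)\to\infty$, $q(u)\le C\log(1/u)$, and $q(tu)\sim q(u)$ for each fixed $t>0$.*

*(iii) For large $c$, $E(|\psi_0|-c)_+^2\le\eta(c)\le CE(|\psi_0|-c+1)_+^2$.*

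*Proof.* Put $W=|v^{\rm T}\Sigma^{-1}X|$. Then $F(u)=E\bar\Phi(u/W)$ is positive, continuous and strictly decreasing. Since $\bar\Phi\{(1+\zeta)t\}\le e^{-\zeta t^2}\bar\Phi(t)$ for $t,\zeta>0$, every $K>0$ satisfies
$$F\{(1+\zeta)u\}\le e^{-\zeta K^2}F(u)+{\rm pr}(W>u/K).$$
The last term is $o\{F(u)\}$. This is clear if $W$ is bounded. Otherwise, compare its sub-Gaussian bound with $F(u)\ge{\rm pr}(W>w_0)\bar\Phi(u/w_0)$ for a large fixed $w_0$. Hence $F\{(1+\zeta)u\}/F(u)\to0$ for each $\zeta>0$. This and the exponential tail of $\psi_0$ give (ii).

It also follows that $F(su)\le8s^{-3}F(u)$ for all $s\ge1$ and large $u$. Part (i) now follows by dominated convergence from
$$E(|\psi_0|-u)_+^2=4u^2\int_1^\infty(s-1)F(su)\,ds .$$

The lower bound in (iii) holds because $|\psi_c|\le c$. For the upper bound, put $d=E\{Xe(\psi_0-[\psi_0]_{c-1})\}$ and $J=E(|e|XX^{\rm T}/\|X\|)$. Then $J$ is invertible and $\|d\|^2\le CE(|\psi_0|-c+1)_+^2\to0$. For large $c$, the function
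$$[\psi_0]_{c-1}+d^{\rm T}J^{-1}X\,{\rm sign}(e)/\|X\|$$
is feasible in (2.2), and it gives the bound. ∎

Let $d_n$ be the largest absolute difference between clean empirical probability and true probability over the sets
$$\{e/(X^{\rm T}u)>s\},\qquad\{e/(X^{\rm T}u)<-s\},\qquad\{|e-X^{\rm T}b|\le s\}.$$
These sets form a Vapnik–Chervonenkis class, so $d_n=O_p(n^{-1/2})$.

**Lemma 3** *If $d_n$ is below a positive constant depending on $\varepsilon_0$, then for all $m\le\varepsilon_0n$ and $Z'\in\mathcal N_m$,*
$$\|\tilde\beta(Z')\|+|\tilde\sigma(Z')-1|\le C(d_n+m/n).$$

*Proof.* For $u=(b-b')/\|b-b'\|$, the ratios defining $\omega(b')$ equal those defining $\omega(b)$ plus $\|b-b'\|$. Thus $\|b-b'\|\le\omega(b)+\omega(b')$, and so $\|\tilde\beta\|\le2\omega(0)$.

For $s>0$, the first two sets above have probability $E\bar\Phi(s|X^{\rm T}u|)$. By (B) and compactness, $\sup_{\|u\|=1}{\rm pr}(|X^{\rm T}u|\le\zeta)\to0$ as $\zeta\to0$. Uniformly in $u$, the probability is therefore at most $1/2-C^{-1}\min(s,1)$, and it tends to zero as $s\to\infty$.

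The corresponding frequencies in $Z'$ exceed it by at most $d_n+m/n$, which is bounded away from $1/2$. Both frequencies are thus below $1/2$ at $s=C(d_n+m/n)$. This bounds $\omega(0)$, and hence $\|\tilde\beta\|$.

The third family of sets now gives $\tilde\sigma\le C$. It also shows that the empirical distribution function of the absolute residuals is within $C(d_n+m/n)$ of $2\Phi-1$. The latter has positive derivative at its median, which gives the bound on $\tilde\sigma$. ∎

Put $\ell=\log n$ and $r_n=\rho_n/\ell^3$. Note that $nr_n^2=n^{1-2\alpha}/\ell^6$.

**Lemma 4** *Let $0\le a\le\ell^2$ and $c_0\le c\le\ell^2$, both possibly depending on $n$. For large $n$ there is an event of probability at least $1-C\exp(-nr_n^2)$ on which the following hold, with nonrandom $o(\cdot)$ terms.*

*(i) For $m\le nr_n$ and $Z'\in\mathcal N_m$,*
$$|T_{a,c}(Z')-\mathbb P_n\psi_c|\le an^{-1/2}+2cm/n+o(n^{-1/2}).$$

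*(ii) For $m\le\varepsilon_0n$, the same bound holds with $\max(2c,C)$ in place of $2c$.*

*(iii) On the clean sample, $n^{1/2}(\hat\theta_{\rm LS}-S)=n^{1/2}\mathbb P_ng+o(1)$ and $a\tilde\sigma=a+o(1)$.*

*Proof. Step 1: the event.* For $w=(u,s,A)$ put
$$f_w=[A^{\rm T}X(e-X^{\rm T}u)]_{cs}.$$
Then $f_{w_0}=\psi_c$ at $w_0=(0,1,A_c)$. Let $R=\ell^4\rho_n$. We require of the clean sample that
$$d_n+\|\hat\Sigma-\Sigma\|+\|\mathbb P_nXe\|+|\mathbb P_n\psi_c|\le Cr_n,\tag{S.1}$$
$$\sup_{\|A\|\le\ell}\|\tilde M(A)-M(A)\|\le C\ell^3r_n,\tag{S.2}$$
$$\sup_{\|w-w_0\|\le R}|(\mathbb P_n-E)(f_w-\psi_c)|\le C(Rr_n+cr_n^2).\tag{S.3}$$
We check that each fails with probability at most $C\exp(-nr_n^2)$.

For (S.1), use the Vapnik–Chervonenkis inequality and Bernstein's inequality for sub-exponential variables, noting that $|\psi_c|\le C\|X\||e|$.

For (S.2), the summands are bounded by $\ell^3$ and are $\ell^2$-Lipschitz in $A$. The truncation changes their mean by $o(1/n)$, by (B). Apply Hoeffding's inequality on a $1/n$-net, which has polynomially many points.

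For (S.3), the function $f_w$ is Lipschitz in $w$ near $w_0$ with constant $G=C(1+\|X\|^2)(1+|e|)$. This is uniform in $c$, because the derivative of $[z]_{cs}$ in $s$ is at most $|z|/s$ in absolute value. So $f_w-\psi_c$ is bounded by $3c$ and has variance at most $CR^2$. Bernstein's inequality gives (S.3) on a $1/n$-net. Moving to the nearest net point changes $f_w$ by at most $\min(4c,G/n)$. By the same inequality, the empirical mean of this function is at most $C(1/n+cr_n^2)$.

*Step 2: expansion.* Put $\varepsilon=m/n$ and suppose that $\varepsilon\le\rho_n$. Replacing $m$ rows changes $\tilde M$ by at most $2\ell^3\varepsilon$. By (S.2) and Lemma 1, $\|\tilde A-A_c\|\le C\ell^3\rho_n$. By Lemma 3, the triple $\tilde w=(\tilde\beta,\tilde\sigma,\tilde A)$ computed from $Z'$ is then within $R$ of $w_0$.

Let $\phi$ be the normal density. For $\|w-w_0\|\le R$, a Taylor expansion of $\phi$ in $L^1$ gives
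$$Ef_w=E\int[A^{\rm T}Xt]_{cs}\,\phi(t+X^{\rm T}u)\,dt=-s\,u^{\rm T}M(A/s)+O(c\|u\|^2)=-v^{\rm T}u+O(cR^2).$$
Let $S^0$ be $S$ without its outer truncation. Returning the replaced rows to their clean values, with $\tilde w$ held fixed, changes the average in $S^0$ by at most $2c\tilde\sigma\varepsilon$. With (S.3), this yields
$$|S^0(Z')-\mathbb P_n\psi_c|\le2c\varepsilon+O(cR^2).\tag{S.4}$$
Here $cR^2\le\ell^{10}n^{-2\alpha}=o(n^{-1/2})$. Also $|T_{a,c}-S|\le a\tilde\sigma n^{-1/2}$, and $a\tilde\sigma=a+o(1)$.

*Step 3: conclusion.* If $\varepsilon\le r_n$, then $|S^0-v^{\rm T}\tilde\beta|\le Ccr_n<\rho_n\tilde\sigma$. So $S=S^0$, and (i) follows from (S.4).

If $r_n<\varepsilon\le\rho_n$, then $S$ lies between $S^0$ and $v^{\rm T}\tilde\beta$, and $|v^{\rm T}\tilde\beta-\mathbb P_n\psi_c|\le C\varepsilon$. If $\rho_n<\varepsilon\le\varepsilon_0$, then
$$|T_{a,c}-\mathbb P_n\psi_c|\le C\varepsilon+\tilde\sigma(\rho_n+an^{-1/2})\le C\varepsilon .$$
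This proves (ii). Finally, (S.1) gives $\hat\theta_{\rm LS}=\mathbb P_n\psi_0+O(r_n^2)$. Together with (S.4) at $m=0$, this proves (iii). ∎

### S2 Proof of Theorem 1

We build a chain of samples along which least squares moves faster than stability allows. At most one member of the chain can then have $T$ close to least squares.

Write $\eta=\eta(c)$, $\xi=A_c^{\rm T}Xe$, $h=\xi-\psi_c$ and $B=A_c-\Sigma^{-1}v$. Then $h=g+B^{\rm T}Xe$ and $\psi_ch=c|h|$. Hence
$$E(gh)=\eta,\qquad E(\psi_0h)=\eta+cE|h|,\qquad Eh^2=\eta+B^{\rm T}\Sigma B.\tag{S.5}$$
Fix $s>2(a+z)/\eta^{1/2}$ and put $\tau=s/\eta^{1/2}$. Let $\mathcal A$ be the set of samples on which $n^{1/2}|T-\hat\theta_{\rm LS}|\le z$. The integers $j,k,k'$ below range over fixed finite sets.

*Step 1: the chain.* Let $U_i$ be independent uniform variables on $(-1,1)$, independent of the data. Define $e_{ik}=\pm|e_i|$ by requiring that
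$$A_c^{\rm T}X_ie_{ik}>0\iff U_i<k\tau n^{-1/2}|h(X_i,e_i)|.$$
The function $h$ is odd in $e$ and satisfies $h\xi\ge0$. Therefore $(X_i,e_{ik})$ has density $1+[k\tau n^{-1/2}h]_1$ with respect to the law of $(X,e)$.

For $k<k'$, let $m_{kk'}$ count the indices with $e_{ik}\ne e_{ik'}$. Given $(X_i,e_i)$, index $i$ is counted with probability $(k'-k)\tau n^{-1/2}|h|/2$. The exception is when a threshold leaves $(-1,1)$, which is negligible by the exponential tail of $h$. Let $f$ be odd in $e$ with $|f|\le C\|X\||e|$. Then, in probability,
$$\frac{m_{kk'}}{n^{1/2}}\to\frac{(k'-k)\tau E|h|}2,\qquad n^{-1/2}\sum_i\{f(X_i,e_{ik'})-f(X_i,e_{ik})\}\to(k'-k)\tau E(fh).\tag{S.6}$$
Indeed, the means converge to these limits and the variances are $O(n^{-1/2})$.

Put $\beta_j=j\tau n^{-1/2}B$, and let $P_j$ be the law of a clean sample with parameter $\beta_j$. Let $Z_{jk}$ have rows $(X_i,X_i^{\rm T}\beta_j+e_{ik})$, and let $Q_{jk}$ be its law.

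*Step 2: likelihood ratios.* With $\epsilon_{ij}=y_i-X_i^{\rm T}\beta_j$, the usual expansions under $P_j$ are
$$\log\frac{dQ_{jk}}{dP_j}=\frac{k\tau}{n^{1/2}}\sum_ih(X_i,\epsilon_{ij})-\frac{k^2\tau^2}2Eh^2+o_p(1),$$
$$\log\frac{dP_{j+k}}{dP_j}=\frac{k\tau}{n^{1/2}}\sum_iB^{\rm T}X_i\epsilon_{ij}-\frac{k^2\tau^2}2B^{\rm T}\Sigma B+o_p(1).$$
By Le Cam's first lemma, all these laws are mutually contiguous.

Put $D_j=(n\eta)^{-1/2}\sum_ig(X_i,\epsilon_{ij})$ and $D=D_0$. Under $P_0$, the difference $D_j-D$ has variance $O(1/n)$, since $g$ is $C\|X\|$-Lipschitz in $e$. Its mean tends to zero, since $E(gXe)=0$. So $D_j=D+o_p(1)$ under all these laws, and $D$ is asymptotically standard normal under each $P_j$. Subtracting the two expansions and using (S.5),
$$\log(dQ_{jk}/dP_{j+k})=ksD-k^2s^2/2+o_p(1).$$

Let $I=(-s/2,s/2]$. When $D\in I+ks$, the leading term is at least $(k^2-|k|)s^2/2\ge0$. Hence
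$$P_{j+k}(\mathcal A,\ D\in I+ks)\le Q_{jk}(\mathcal A,\ D\in I+ks)+o(1).$$
Put $D^*=(n\eta)^{-1/2}\sum_ig(X_i,e_{i0})$, which is asymptotically standard normal. By (S.6), $D(Z_{jk})=D^*+ks+o_p(1)$. Therefore
$$P_{j+k}(\mathcal A,\ D\in I+ks)\le{\rm pr}(Z_{jk}\in\mathcal A,\ D^*\in I)+o(1).\tag{S.7}$$

*Step 3: at most one member of a chain lies in $\mathcal A$.* Let $k<k'$. By (S.5) and (S.6),
$$n^{1/2}\{\hat\theta_{\rm LS}(Z_{jk'})-\hat\theta_{\rm LS}(Z_{jk})\}=(k'-k)\tau(\eta+cE|h|)+o_p(1).$$
By contiguity, (2.1) holds at the sample $Z_{jk}$ with probability tending to one. Thus
$$n^{1/2}|T(Z_{jk'})-T(Z_{jk})|\le2a+(k'-k)\tau cE|h|+o_p(1).$$
If both samples lie in $\mathcal A$, then $\tau\eta\le2(a+z)+o_p(1)$. But $\tau\eta=s\eta^{1/2}>2(a+z)$, so this event has vanishing probability. Summing (S.7) over $k$ gives, for each fixed $K$,
$$\sum_{|k|\le K}P_{j+k}(\mathcal A,\ D\in I+ks)\le{\rm pr}(N\in I)+o(1).$$

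*Step 4: averaging.* Sum over $|j|\le J+K$ and keep only the terms with $|j+k|\le J$. This gives
$$\min_{|l|\le J}P_l(\mathcal A)\le\Big(1+\frac{2K}{2J+1}\Big){\rm pr}(N\in I)+2\bar\Phi(Ks)+o(1).$$
Let $n$, then $J$, then $K$ tend to infinity. Finally let $s$ decrease to $2(a+z)/\eta^{1/2}$. ∎

### S3 Proofs of Corollary 1 and Theorem 2

*Proof of Corollary 1.* By equivariance, $R_n=n^{1/2}(T-\hat\theta_{\rm LS})$ is a function of the covariates and the least squares residuals. Given these, $n^{1/2}\hat\theta_{\rm LS}$ is centred normal with variance $v^{\rm T}\hat\Sigma^{-1}v$.

Put $G_t(r)={\rm pr}(|N_0+r|>t)$, which is smooth and increasing on $r\ge0$. Then
$${\rm pr}(n^{1/2}|T|>t)=G_t(0)+\int_0^\infty G_t'(z)\,{\rm pr}(|R_n|>z)\,dz+o(1).$$
Theorem 1 and Fatou's lemma give the first claim. Integrating it against $2t\,dt$ and using Fatou's lemma again gives the second. ∎

*Proof of Theorem 2.* Apply Lemma 4(i) and (ii) to $Z'$, and to $Z$ with $m=0$. The triangle inequality gives parts (i) and (iii).

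For (ii), put $Y_n=n^{1/2}(S-\hat\theta_{\rm LS})$. Then
$$n^{1/2}(T_{a,c}-\hat\theta_{\rm LS})={\rm sign}(Y_n)(|Y_n|-a\tilde\sigma)_+ .$$
By Lemma 4(iii) and $E(g\psi_0)=0$, the pair $(n^{1/2}\hat\theta_{\rm LS},Y_n)$ converges in law to $(N_0,\eta(c)^{1/2}N)$. Both claims follow. ∎

### S4 Proof of Theorem 3

Write $L=L_n$.

(i) Fix $t$ with $t/(1+t)>1-\zeta$. Put $u=4t^2/L$ and $\varepsilon=tn^{-1/2}$. By (C), $\varepsilon\le u<1/2$ for large $n$. Form $Z'$ by reversing the sign of each error with $\psi_0(X_i,e_i)<-q(u)$, independently with probability $\varepsilon/u$. The number of changed rows is $m=\{t+o_p(1)\}n^{1/2}$.

With respect to a clean row, a row of $Z'$ has density
$$1+(\varepsilon/u)\big(1\{\psi_0>q(u)\}-1\{\psi_0<-q(u)\}\big).$$
The likelihood ratio of the whole sample therefore has second moment $(1+2\varepsilon^2/u)^n\le e^{L/2}$. By the Cauchy–Schwarz inequality, a set of probability at most $e^{-L}$ for $Z$ has probability at most $e^{-L/4}$ for $Z'$. So $n^{1/2}|T-\hat\theta_{\rm LS}|\le1$ on both samples, with probability tending to one.

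Each reversal raises $\psi_0$ by at least $2q(u)$. Also $\|\hat\Sigma^{-1}-\Sigma^{-1}\|=O_p(n^{-1/2})$ and $\max_i\|X_ie_i\|=O_p(\log n)$. Hence
$$n^{1/2}\{\hat\theta_{\rm LS}(Z')-\hat\theta_{\rm LS}(Z)\}\ge2q(u)\,mn^{-1/2}-o_p(1).\tag{S.8}$$
By Lemma 2(ii), $n^{1/2}\Delta_m\ge\{2t-o_p(1)\}q(1/L)$. The bound (3.1) allows at most $\{2(1-\zeta)(1+t)+o_p(1)\}q(1/L)$, which is smaller by the choice of $t$.

(ii) By Lemma 2(ii), $a=c\to\infty$ and $c=O(\log n)$, so Lemma 4 applies. Its part (ii) gives
$$\Delta_m\le2c(n^{-1/2}+m/n)+o(n^{-1/2})\quad\text{for all }m\le\varepsilon_0n,$$
with probability tending to one. This proves the bound on the price.

On the event of Lemma 4, $T_{a,c}\ne\hat\theta_{\rm LS}$ requires $n^{1/2}|\mathbb P_ng|>a/2$. Parts (i) and (iii) of Lemma 2 give $\eta(c)=o(a^2/L)$.

Put $\lambda=6L/(an^{1/2})$, which is at most $\ell^{-2}$ for large $n$ by (C). Split the expectation below at $|g|=\ell^2$, and use the exponential tail of $|g|\le C\|X\||e|$. This gives
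$$Ee^{\pm\lambda g}\le1+\tfrac12\lambda^2E(g^2e^{\lambda|g|})\le1+\tfrac12\lambda^2\{3\eta(c)+1/n\}.$$
By Chernoff's bound,
$${\rm pr}(n^{1/2}|\mathbb P_ng|>a/2)\le2\exp\big[-3L+18L^2\{3\eta(c)+1/n\}/a^2\big]=2e^{-3L+o(L)}.$$
Since $1-2\alpha>\kappa$, the event of Lemma 4 fails with probability $o(e^{-L})$. The two probabilities sum to at most $e^{-L}$ for large $n$. ∎

### S5 Proof of Proposition 1

Let $\hat e_i$ be the least squares residuals. By the Karush–Kuhn–Tucker conditions, there is a solution with $\hat\gamma=0$ if and only if $2|\hat e_i\tilde\gamma_i|\le\mu_n$ for all $i$. It is the only solution when all these inequalities are strict.

By (B), $\max_i\|X_i\|=O_p(\ell^{1/2})$. The residuals of any consistent fit therefore differ from the errors by $o_p(\ell^{1/2})$, uniformly in $i$. On clean data it follows that $\max_i2|\hat e_i\tilde\gamma_i|=\{4+o_p(1)\}\ell$. Hence $\mu_n\ge\{4-o(1)\}\ell$.

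Fix $t$ with $t/(1+t)>1-\zeta$, and put $u=tn^{-1/2}$. Form $Z'$ in two stages. First reverse every error with $\psi_0<-q(u)$. Then set to zero every error with $|e_i|>(3\ell/2)^{1/2}$.

The first stage changes $\{t+o_p(1)\}n^{1/2}$ rows. The second changes $O_p(n^{1/4})$ rows and moves least squares by $o_p(n^{-1/2})$. Least squares and the initial fit are both consistent on $Z'$, so on that sample
$$\max_i2|\hat e_i\tilde\gamma_i|\le\{3+o_p(1)\}\ell .$$
With probability tending to one, the estimator therefore equals least squares on both $Z$ and $Z'$. The calculation in (S.8) and Lemma 2(ii) give $n^{1/2}\Delta_m\ge\{2t-o_p(1)\}q(n^{-1/2})$ for some $m=\{t+o_p(1)\}n^{1/2}$. This violates (3.1). ∎

### S6 Proofs of Corollaries 2 and 3

*Proof of Corollary 2.* Here $\psi_0$ is $(v^{\rm T}\Sigma^{-1}v)^{1/2}$ times a product of two independent standard normal variables. Thus $q(u)\sim(v^{\rm T}\Sigma^{-1}v)^{1/2}\log(1/u)$. For the lower bound, apply Theorem 3(i) with $v$ a unit eigenvector for $\lambda_{\min}(\Sigma)$.

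For the upper bound, choose a finite set $\mathcal V$ of unit vectors with $\|b\|\le(1+\zeta/2)\max_{v\in\mathcal V}|v^{\rm T}b|$ for all $b$. For each $v\in\mathcal V$, form the estimator of Theorem 3(ii) with $2L_n$ in place of $L_n$. Report the least squares vector if all these estimators agree with it, and report $\tilde\beta$ otherwise. On clean data least squares is reported with probability at least $1-|\mathcal V|e^{-2L_n}$, which exceeds $1-e^{-L_n}$ for large $n$.

If least squares is also reported on $Z'$, Theorem 3(ii) bounds its movement in each direction of $\mathcal V$, and hence in norm. Otherwise Lemma 3 bounds the movement by $O_p(1)(n^{-1/2}+m/n)$, uniformly in $m\le\varepsilon_0n$. Since $\Gamma_n^*\to\infty$, the price is at most $(1+\zeta)\Gamma_n^*$. ∎

*Proof of Corollary 3.* Let $\mathbf X_{\mathcal S}$ be the matrix of active covariates. A minimizer of $\sum_i(y_i-X_i^{\rm T}b)^2+\lambda_n\|b\|_1$ with the signs of $\beta$ satisfies
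$$b_{\mathcal S}=(\mathbf X_{\mathcal S}^{\rm T}\mathbf X_{\mathcal S})^{-1}\{\mathbf X_{\mathcal S}^{\rm T}y-\lambda_n\,{\rm sign}(\beta_{\mathcal S})/2\}.$$
Form $Z'$ as in S4(i), with $\psi_0$ computed from $X_{\mathcal S}$. The errors are independent of all covariates, so the likelihood ratio is the same as there. The assumed event therefore holds for both $Z$ and $Z'$ with probability tending to one.

The two samples have the same covariates, so the penalty terms cancel in $T(Z')-T(Z)$. What remains is the change in least squares on $\mathcal S$. It satisfies (S.8), and the proof ends as in S4(i). ∎
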